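# How long does the AND-mask resist memorization?

Claude

*Autonomous unpublished manuscript*

## Abstract

The AND-mask of Parascandolo et al. (2021) updates a parameter only when most environments in a batch agree on the sign of its gradient. Its guarantee against noise concerns Gaussian gradients at one fixed parameter vector. We extend this guarantee to entire training runs that reuse their data, and find exactly how long it lasts. Suppose there are $N$ environments, $n$ parameters and batches of size $d$. Let $\tau$ be the agreement threshold, and let $p$ be the exponentially small probability that $d$ fair signs pass the mask. For large $d$, with $N\gg d^3$ and $dnp\log N\ll1$, the critical number of steps is
$$T^*=\frac{\pi}{2\tau}\cdot\frac{N}{d^2np}.$$
Up to step $(1-\epsilon)T^*$, noise passes the mask with probability $O(p)$ and training accuracy on random binary labels is at most $1/2+O(1/d)$. This holds for every differentiable model and every optimizer driven by the masked gradients. By step $(1+\epsilon)T^*$, a suitable model trained with plain masked SGD fits every label. For data with a shared signal, we also prove a convergence guarantee for the population loss over exponentially many steps.

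## 1 Introduction

Picture a network trained on labels drawn by coin tosses, with each example treated as an environment. At initialization, the signs of the per-example gradients in any coordinate are themselves coin tosses. A large majority is exponentially unlikely, so the AND-mask blocks almost everything. Proposition 2 of Parascandolo et al. (2021) makes this precise: at a fixed parameter vector, independent Gaussian gradients give a masked gradient of expected squared norm $O(n/c^d)$, with $c>1$.

Eventually some batch passes by chance. The parameters now depend on its labels, and those labels will return in later batches. The independence behind the proposition is gone. *Does the mask still suppress noise once the model has begun to learn that noise?*

We show that it does, up to a sharp time $T^*$. A union bound on the fixed-parameter calculation covers only the wait for the first update, which it guarantees to be of order at least $1/(np)$. Our guarantee survives order $N/d^2$ updates, and it loses only a constant factor at each iterate. It requires no smoothness, convexity or restriction on the learning rate. A matching construction shows that $T^*$ cannot be improved, including its constant.

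Proposition 1 of the same paper gives an $O(1/k)$ rate for the masked gradient of the training loss under full-batch descent. With bounded noise and a condition on weak signals, we obtain this rate for the population loss, using mini-batches from a fixed dataset.

**An example.** Take batches of 100 examples and require 80 equal signs. Fair signs pass with probability about $10^{-9}$. A model that has stored 5% of the labels can align those examples' gradients, which makes passing roughly ten times as likely. Each passing batch lets it store more labels. We will see that this feedback sets the worst-case memorization time.

## 2 Masking gradients on reused data

We consider $N$ environments with independent data $z_1,\dots,z_N$. Environment $i$ has a differentiable loss $\mathcal L_i(\theta)=\ell_i(\theta,z_i)$, with $\theta\in\mathbb R^n$. We write $g_{i,j}=\partial_j\mathcal L_i$. All maps are assumed measurable.

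**The AND-mask.** The batches $B_0,B_1,\dots$ are independent uniform $d$-subsets of $[N]$, independent of the data. Fix an integer $t$ with $d/2<t\le d$. Set $m^k_j=1$ if at least $t$ of the numbers $g_{i,j}(\theta^k)$, $i\in B_k$, are positive, or at least $t$ are negative. Set $m_j^k=0$ otherwise. The masked gradient is
$$u^k=m^k\odot\frac1d\sum_{i\in B_k}\nabla\mathcal L_i(\theta^k).$$
Step $k$ is *active* if $m^k\neq0$, and *silent* otherwise. Throughout,
$$\tau_d=\frac{2t-d}{d},\qquad p=2\Pr[\mathrm{Bin}(d,\tfrac12)\ge t],\qquad K=\frac N{d^2}.$$
We have $2^{1-d}\le p\le2e^{-\tau_d^2d/2}$.

**Optimizers.** An optimizer is any rule computing $\theta^k$ from $k$ and $(m^l,u^l)_{l<k}$. This includes masked SGD, $\theta^{k+1}=\theta^k-\eta u^k$. It also includes momentum or Adam applied to $u^k$, weight decay and layer-wise rescaling. Independent randomness, such as the initialization, is handled by conditioning on it.

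### 2.1 Noise along a whole run

We model the absence of a shared mechanism as follows.

**(A)** For every fixed $\theta$ and all $i,j$, both $\Pr[g_{i,j}(\theta)>0]$ and $\Pr[g_{i,j}(\theta)<0]$ are at most $1/2$.

Coordinates may be arbitrarily dependent. Centered Gaussian gradients satisfy (A). So does the *random-label problem*, in which the inputs $x_i$ are fixed, the labels $z_i=y_i$ are fair signs, and
$$\mathcal L_i(\theta)=\log\big(1+\exp(-y_if_\theta(x_i))\big).$$
Indeed, $\operatorname{sign}g_{i,j}=-y_i\operatorname{sign}\partial_jf_\theta(x_i)$ for any differentiable model $f$. Training accuracy means the fraction of $i$ with $y_if_\theta(x_i)>0$.

Only our bounds on gradient norms need a second assumption.

**(G)** There are functions $G_{i,j}$ of $z_i$ such that $\mathbb E\exp(G_{i,j}^2/\sigma^2)\le2$ and $|g_{i,j}(\theta^k)|\le G_{i,j}$ at the steps considered.

Our first result holds at all problem sizes.

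**Theorem 1.** *Assume (A). For every optimizer, every coordinate $j$ and every $k\le N/(25d^2np)$,*
$$\Pr[m^k_j=1]\le 13p+3e^{-2K/5}.$$
*If (G) also holds and $N\ge2d^3$, then $\mathbb E\|u^k\|^2\le45\sigma^2np$ at all these steps.*

The proof is in Appendix A.3. Taking $k=0$ and Gaussian gradients recovers the exponential bound of Parascandolo et al.

### 2.2 The exact memorization time

Now let $t,n,N$ depend on $d\to\infty$, with
$$\tau_d\to\tau\in(0,1),\qquad N/d^3\to\infty,\qquad dnp\log N\to0.\tag{1}$$
This allows $n$ to be exponential in $d$, and hence much larger than $N$.

**Theorem 2.** *Assume (1), let $T^*=\dfrac{\pi N}{2\tau d^2np}$, and fix $\epsilon\in(0,1)$.*

*(a) There are $C,c>0$, depending only on $\tau$ and $\epsilon$, such that the following holds for all large $d$. For every problem satisfying (A), every optimizer, every $j$ and every $k\le(1-\epsilon)T^*$,*
$$\Pr[m_j^k=1]\le Cp,\qquad\text{and under (G),}\qquad\mathbb E\|u^k\|^2\le C\sigma^2np.$$
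*In the random-label problem, with probability at least $1-e^{-cK}$, training accuracy is at most $1/2+C/d$ at all these steps simultaneously.*

*(b) For any distinct inputs and any $\eta>0$, there is a model $f_\theta$, polynomial in $\theta$ and independent of the labels, on which masked SGD from $\theta^0=0$ behaves as follows in the random-label problem. With probability tending to one, at every step $(1+\epsilon)T^*\le k\le2T^*$, training accuracy is $1$, no coordinate is masked, and $\|u^k\|^2\ge n$. Moreover, $|g_{i,j}(\theta^k)|\le2$ for all $k\le2T^*$.*

The two parts are proved in Appendices A.4 and A.5. Measured in passes over the data, the critical time is $\pi/(2\tau dnp)$, whatever the size of the dataset.

**Where the constant comes from.** The following heuristic guides the proof. After $\xi K$ active steps, the optimizer has received information directly from at most $\xi N/d$ environments. A new batch contains approximately a Poisson number of them, with mean at most $\xi$. Aligning their signs multiplies the passing probability by at most about $\cosh(\tau\xi)$. In the worst case, therefore,
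$$\frac{\mathrm d\xi}{\mathrm dk}\approx\frac{np}{K}\cosh(\tau\xi),$$
and $\xi$ diverges at time $\frac K{np}\int_0^\infty\operatorname{sech}(\tau\xi)\,\mathrm d\xi=T^*$.

This argument overlooks the silent steps. They are far more numerous than the active ones, and a long silence carries information about all the data. We control it with a likelihood ratio, Lemma 2(iii). That inequality shows that this information cannot raise the cumulative rate of active steps to leading order.

### 2.3 Convergence when a mechanism is present

Now drop (A), and let the environments be i.i.d. Let $\mathcal L$ be the population loss, with $\nabla\mathcal L=\mathbb E\nabla\mathcal L_i$. Suppose $\nabla\mathcal L$ is $L$-Lipschitz and $\Delta=\mathcal L(\theta^0)-\inf\mathcal L<\infty$. Assume that, for some $\sigma,\gamma>0$ and $\beta\in(0,1]$:

- The noise is bounded: $|g_{i,j}(\theta)-\partial_j\mathcal L(\theta)|\le\sigma$ always.
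- Weak signals fall short of the threshold: if $|\partial_j\mathcal L(\theta)|\le\gamma$, then $\Pr[g_{i,j}(\theta)>0]$ and $\Pr[g_{i,j}(\theta)<0]$ are at most $t/d-\beta$.

**Theorem 3.** *Run masked SGD with $0<\eta\le1/L$. Put $\omega=\min\{\beta,\gamma/(4\sigma)\}$ and $M=\lfloor8\Delta/(3\eta\gamma^2)\rfloor$, and suppose $N\ge4(M+1)d/\omega$. For any $T\ge1$, with probability at least $1-8nTe^{-\omega^2d/2}$, every step $k<T$ masks all coordinates with $|\partial_j\mathcal L(\theta^k)|\le\gamma$ and satisfies*
$$\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\tfrac{3\eta}8\|m^k\odot\nabla\mathcal L(\theta^k)\|^2.$$
*On this event, at most $M$ of these steps are active, and*
$$\frac1T\sum_{k<T}\|m^k\odot\nabla\mathcal L(\theta^k)\|^2\le\frac{8\Delta}{3\eta T}.$$

The proof is in Appendix A.6. Thus the expected loss on an unseen environment is nonincreasing for exponentially many steps, although the same data are used again and again.

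## 3 Related Work

*Gradient agreement.* The closest work is Parascandolo et al. (2021), which introduced the mask, the random-gradient test and the descent argument that we extend. Shahtalebi et al. (2021) soften the mask. Cheng et al. (2026) give convergence and out-of-distribution bounds for a variance-based mask, and Mohtashami et al. (2022) analyze convergence with general masks. Chatterjee (2020) links agreement to generalization. Litman and Guo (2026) derive a coordinate gate from a first-order estimate of population risk. We know of no earlier result determining how long the AND-mask suppresses noise on reused data.

*Adaptive data analysis.* Paying only for rare informative answers is the idea behind the sparse vector technique (see Dwork et al., 2015) and the Ladder (Blum and Hardt, 2015). Parts (i) and (ii) of Lemma 2, and hence Theorems 1 and 3, adapt this idea together with sample compression (Littlestone and Warmuth, 1986). That counting argument loses a constant factor in time, which part (iii) removes. Blanc (2023) shows that $T$ adaptive queries on subsamples of size $d$, with range $Y$, have low bias when $N\gtrsim d\sqrt{T|Y|}$. His result covers general queries, up to order $(N/d)^2$ of them. Our horizon can be exponential in $d$ while $N$ is polynomial.

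*Constructions that memorize.* Encoding examples in the iterate is a known device, used for instance by Abbe and Sandon (2020) and Vansover-Hager et al. (2025). Our construction uses it to attain the largest rate of active steps that the mask permits.

## 4 Conclusions

The AND-mask's suppression of noise survives data reuse for every differentiable model until time $T^*$, and no later time works for all models. The extremal model is artificial, so particular architectures may resist much longer.

Our results assume independently sampled batches and losses computed separately for each environment. Theorems 1 and 2 also need balanced signs, and they give many passes over the data only when $dnp$ is small. They therefore do not cover the ten-class CIFAR-10 experiment of Parascandolo et al., or the temporal version of the mask.

## A Appendix to Section 2

We use Hoeffding's (1963) inequality in the following form. A sum of $r$ independent $[0,1]$-valued variables exceeds its mean by at least $\lambda>0$ with probability at most $e^{-2\lambda^2/r}$. The same holds for $r$ draws without replacement from a finite population of numbers in $[0,1]$.

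### A.1 Votes with some signs fixed

Say that $d$ signs *pass* if at least $t$ are equal. Let $\psi(h)$ be the probability of passing when $h$ signs are fixed and equal, and the rest are independent and fair. Let $H$ be the size of the intersection of a uniform batch with a fixed $r$-subset of $[N]$. Put
$$\mu=\mathbb EH=dr/N,\qquad\bar p(r)=\mathbb E\psi(H).$$

**Lemma 1.**

*(i) With $h$ signs fixed arbitrarily, the probability of passing is at most $\psi(h)$. The function $\psi$ is nondecreasing.*

*(ii) We have $\psi(h)\le2^hp$ and $\bar p(r)\le pe^\mu$. For every $h_1\ge0$, $\mathbb E[\psi(H);H>h_1]\le p\,2^{-h_1}e^{3\mu}$.*

*(iii) Under (1), $\bar p(r)=(1+o(1))\,p\cosh(\tau\mu)$, uniformly for bounded $\mu$.*

*(iv) Under (1), for large $d$, $\psi(h)\ge\frac p2b^{\min(h,h_0)}$, where $b=1+\tau/4$ and $h_0=\lfloor\tau d/4\rfloor$.*

*Proof.* (i) Let $Y\sim\mathrm{Bin}(d-h,\frac12)$. If $v$ of the fixed signs are positive, the passing probability is
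$$F(v)=\Pr[Y\ge t-v]+\Pr[Y\ge t-h+v]=F(h-v).$$
For $h/2\le v<h$,
$$F(v+1)-F(v)=\Pr[Y=t-v-1]-\Pr[Y=t-h+v].$$
The first argument is the smaller, and the two sum to $2t-h-1\ge d-h$. So the first is at least as close to $(d-h)/2$, and the difference is nonnegative. Hence $F(v)\le F(h)=\psi(h)$. Conditioning on one more sign gives $\psi(h)\le\psi(h+1)$.

(ii) Let $X$ count the positive signs among $d$ fair ones, and write $(x)_h$ for the falling factorial. Bayes' rule gives
$$\psi(h)=2^hp\;\mathbb E\big[(X)_h/(d)_h\ \big|\ \text{pass}\big]\le2^hp.\tag{2}$$
Also $\mathbb E\binom Hl=\binom dl(r)_l/(N)_l\le\mu^l/l!$, so $\mathbb Ea^H\le e^{(a-1)\mu}$ for $a\ge1$. Apply this with $a=2$ and $a=4$.

(iii) From $t$ upward, successive probabilities of $X$ have ratio at most $(d-t)/t$, which stays bounded away from one. Conditional on passing, $X/d$ therefore converges in law to the uniform distribution on the two points $(1\pm\tau)/2$. By (2), for fixed $h$,
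$$\psi(h)/p\to\tfrac12\big[(1+\tau)^h+(1-\tau)^h\big].$$
Take any subsequence on which $\mu\to\mu_\infty<\infty$. Since $d^2/N\to0$, the variable $H$ converges in law to $\mathrm{Poisson}(\mu_\infty)$. The tail bound in (ii) allows us to take expectations, which gives $\bar p(r)/p\to\cosh(\tau\mu_\infty)$. Uniformity follows by compactness.

(iv) For $h\le h_0$, the event $X\ge t$ in (2) contributes at least $\frac p2(2(t-h_0)/d)^h\ge\frac p2b^h$. For larger $h$, use monotonicity. ∎

### A.2 What a run reveals

A *script* is a finite word $w$ whose letters are batches or the symbol $\bot$. Let $R(w)$ be the union of its batches. The first $s$ steps of a run produce a script $W^s$, with letter $B_k$ at an active step and $\bot$ at a silent one. Write $M_s$ for its number of batches and $R_s=R(W^s)$. Thus $|R_s|\le dM_s$.

Given any script $w$ and data $z$, define $\theta(w,z)$ by replaying the optimizer. At a letter $\bot$, supply $m=u=0$. At a batch, supply the mask and masked gradient computed on that batch. Then $\theta(w,z)$ depends on $z$ only through $z_{R(w)}$, and $\theta^s=\theta(W^s,z)$.

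Let $A(w,B,z)$ indicate that batch $B$ has a nonzero mask at $\theta(w,z)$. Define
$$a(w,z)=\binom Nd^{-1}\sum_BA(w,B,z).$$
For fixed $w$, let $\bar a(w,z)$ be the result of integrating out all $z_i$ with $i\notin R(w)$. Put $a_k=a(W^k,z)$ and $\bar a_k=\bar a(W^k,z)$. So $a_k$ is the probability that step $k$ is active, given the data and the past. The quantity $\bar a_k$ is what this probability would be if the data outside $R_k$ were redrawn.

Under (A), for each fixed $w$ and coordinate, the gradient signs outside $R(w)$ are independent given $z_{R(w)}$. Their zeros can be randomly reassigned to make them fair, and zeros inside $R(w)$ can be made positive. These changes can only help a batch pass. Lemma 1 and a union bound over coordinates give
$$\bar a(w,z)\le n\bar p(|R(w)|)\le np\,e^{M/K}\quad\text{if $w$ has at most $M$ batches.}\tag{3}$$

The next lemma does not require (A).

**Lemma 2.** *Suppose $\bar a(w,z)\le q$ for all scripts with at most $M$ batches. The choice $q=1$ is always valid. For every $s$:*

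*(i) $\Pr[M_s>M]\le\binom s{M+1}q^{M+1}$.*

*(ii) Let $\varphi_i(\theta,z_i)\in[0,1]$ have mean $\bar\varphi_i(\theta)$ at each fixed $\theta$. For $\lambda>0$,*
$$\Pr\Big[M_s\le M,\ \sum_{i\notin R_s}\big(\varphi_i(\theta^s,z_i)-\bar\varphi_i(\theta^s)\big)>\lambda\Big]\le e^{-2\lambda^2/N}\sum_{l\le M}\binom slq^l.$$

*(iii) The variable $\displaystyle\Lambda_s=\prod_{k<s,\ k\text{ silent}}\frac{1-\bar a_k}{1-a_k}$ satisfies $\mathbb E\Lambda_s\le1$.*

*Proof.* Set
$$V(w,z)=\prod_{k:\,w_k\ne\bot}\binom Nd^{-1}A(w_{<k},w_k,z).$$
This is a function of $z_{R(w)}$. For $w$ of length $s$,
$$\Pr[W^s=w\mid z]=V(w,z)\prod_{k:\,w_k=\bot}\big(1-a(w_{<k},z)\big)\le V(w,z).\tag{4}$$
For any nonnegative function $F$ of $z_{R(w)}$, integrating out the other data gives
$$\sum_B\mathbb E[F\,V(wB,z)]=\mathbb E[F\,V(w,z)\,\bar a(w,z)].\tag{5}$$
Fix the length of a script and the positions of its $l\le M+1$ batches. Applying (5) from the last batch backwards shows that $\sum_w\mathbb EV(w,z)\le q^l$, where the sum is over scripts with these positions.

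For (i), cut the run just after its $(M+1)$-th active step. Use (4), and sum over the $\binom s{M+1}$ choices of positions.

For (ii), fix $w$ and condition on $z_{R(w)}$. This fixes both $V(w,z)$ and $\theta(w,z)$. By Hoeffding's inequality, the deviation at $\theta(w,z)$ has conditional probability at most $e^{-2\lambda^2/N}$. Use (4), and sum over scripts with at most $M$ batches.

For (iii), set
$$Q(w,z)=V(w,z)\prod_{k:\,w_k=\bot}\big(1-\bar a(w_{<k},z)\big).$$
This too is a function of $z_{R(w)}$. By (5),
$$\mathbb EQ(w\bot,z)+\sum_B\mathbb EQ(wB,z)=\mathbb E\big[Q(w,z)\big(1-\bar a(w,z)+\bar a(w,z)\big)\big]=\mathbb EQ(w,z).$$
By induction, $\sum_w\mathbb EQ(w,z)=1$ over scripts of length $s$. Almost surely $a_k<1$ at each silent step, so $\Lambda_s$ is well defined. The equality in (4) now gives $\mathbb E\Lambda_s\le\sum_w\mathbb EQ(w,z)=1$. ∎

Suppose the $\varphi_i$ have means at most $1/2$. Since the sum in (ii) is at most $e^{sq}$, we obtain
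$$\Pr\Big[M_s\le M,\ \sum_{i=1}^N\varphi_i(\theta^s,z_i)>\frac{N+Md}2+\lambda\Big]\le e^{sq-2\lambda^2/N}.\tag{6}$$

### A.3 Proof of Theorem 1

We begin with two elementary estimates.

**Lemma 3.** *(i) Let $N\ge2d$ and $c_0\ge0$. Suppose that among $N$ numbers, at most $\frac N2(1+c_0/d)$ are positive and at most that many are negative. A uniform batch contains $t$ positive or $t$ negative numbers with probability at most $pe^{c_0+2/K}$.*

*(ii) Assume (G). If $\Pr[m^k_j=1]\le p'$ for all $j$, where $p'\ge2^{-d}$, then $\mathbb E\|u^k\|^2\le3\sigma^2np'$.*

*Proof.* (i) Draw the batch sequentially. Each draw is positive with conditional probability at most
$$\rho=\min\Big\{1,\frac{N(1+c_0/d)}{2(N-d)}\Big\}\ge\frac12.$$
So $t$ positives occur with probability at most
$$\Pr[\mathrm{Bin}(d,\rho)\ge t]\le(2\rho)^d\,\frac p2\le\frac p2\,e^{c_0+d^2/(N-d)}.$$
The same holds for negatives, and $d^2/(N-d)\le2/K$.

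(ii) Put $Z=(d\sigma^2)^{-1}\sum_{i\in B_k}G_{i,j}^2$. Then $(u_j^k)^2\le\sigma^2m_j^kZ$. Since $B_k$ is independent of the data, $\mathbb Ee^{dZ}\le2^d$. The inequality $Z\le\log4+4^{-d}e^{dZ}$ gives $\mathbb E[m^k_jZ]\le p'\log4+2^{-d}\le3p'$. Sum over $j$. ∎

We now prove the theorem. We may assume $K\ge2$, since otherwise the probability bound exceeds one. Take $M=\lfloor K/2\rfloor$ and $q=e^{1/2}np$, as (3) allows. For $k\le K/(25np)$ we have $kq\le K/10$ and $ekq/(M+1)\le2e^{3/2}/25<1/e$. Lemma 2(i) gives
$$\Pr[M_k>M]\le\Big(\frac{ekq}{M+1}\Big)^{M+1}\le e^{-K/2}.$$

Apply (6), with $\lambda=N/(2d)$, to the indicators of $g_{i,j}>0$ and of $g_{i,j}<0$. Outside an event of total probability at most $3e^{-2K/5}$, both counts at $\theta^k$ are at most $\frac N2(1+\frac3{2d})$. The batch $B_k$ is independent of $(z,\theta^k)$. Lemma 3(i) therefore gives
$$\Pr[m_j^k=1]\le e^{5/2}p+3e^{-2K/5}\le13p+3e^{-2K/5}.$$
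If $N\ge2d^3$, then $e^{-2K/5}\le2^{-d}\le p/2$, so this is at most $15p$. Lemma 3(ii) completes the proof. ∎

### A.4 Proof of Theorem 2(a)

Let $T=\lfloor(1-\epsilon)T^*\rfloor$ and $I(\xi)=\int_0^\xi\operatorname{sech}(\tau v)\,\mathrm dv$. Since $I(\infty)=\pi/(2\tau)$, we can choose $\delta\in(0,1)$ and $\xi_*<\infty$ with
$$4\delta+(1+2\delta)(1-\epsilon)\frac\pi{2\tau}<I(\xi_*).\tag{7}$$
Set $M=\lceil\xi_*K\rceil$ and $q=e^{\xi_*+1}np$. This $q$ is valid in Lemma 2 by (3), and $q\to0$.

Constants $C_1,C_2,\dots$ depend only on $\tau$ and $\epsilon$. We have $Tq\le C_1K$. From (1) and $p\ge2^{1-d}$,
$$\log\big(n(T^*+1)\big)=O(d+\log K)=o(K).\tag{8}$$
We now exclude three unlikely events.

*Step 1: the dataset stays nearly balanced.* Apply (6) with $\lambda=(N/d)\sqrt{(C_1+1)/2}$, at every $s\le T$, to both signs of every coordinate. For random labels, apply it also to the indicators of correct classification. Outside an event of probability at most $(2n+1)(T+1)e^{-K}$, all these counts are at most $\frac N2(1+C_2/d)$ whenever $s\le T$ and $M_s\le M$. At such times, Lemma 3(i) gives
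$$\Pr[m^s_j=1\mid z,B_0,\dots,B_{s-1}]\le C_3p,\qquad a_s\le C_3np.\tag{9}$$

*Step 2: silent steps give no cumulative advantage.* By Lemma 2(iii) and Markov's inequality, outside an event of probability at most $(T+1)e^{-\delta K}$ we have $\log\Lambda_s\le\delta K$ for all $s\le T$. Use $x\le-\log(1-x)\le x/(1-x)$. Whenever $M_s\le M$, this gives
$$\sum_{k<s,\ k\text{ silent}}a_k\le\delta K+\frac1{1-q}\sum_{k<s}\bar a_k.\tag{10}$$

*Step 3: active steps follow their rate.* Given $z$, the process $\exp\big(\delta M_s-(e^\delta-1)\sum_{k<s}a_k\big)$ is a nonnegative supermartingale starting at one. Also $e^\delta-1\le\delta(1+\delta)$. By the maximal inequality, outside an event of probability at most $e^{-\delta^2K}$,
$$M_s\le\delta K+(1+\delta)\sum_{k<s}a_k\quad\text{for all }s.\tag{11}$$

By (8), the three excluded events have total probability at most $e^{-cK}$. We work outside them.

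*Step 4: comparison with the differential equation.* Put $\xi_s=M_s/K$, and consider $s\le T$ with $M_s\le M$. By (9), the active steps contribute at most $C_3npM=o(K)$ to the sum in (11). By (3) and Lemma 1(iii), $\bar a_k\le(1+o(1))np\cosh(\tau\xi_k)$ for $k\le s$. These error terms are deterministic and do not depend on the problem or the optimizer. For large $d$, (10) and (11) thus give
$$\xi_s\le\zeta_s:=4\delta+(1+2\delta)\frac{np}K\sum_{k<s}\cosh(\tau\xi_k).$$
The same inequality holds at all earlier times. By concavity of $I$, for $k<s$,
$$I(\zeta_{k+1})-I(\zeta_k)\le\frac{\zeta_{k+1}-\zeta_k}{\cosh(\tau\zeta_k)}\le(1+2\delta)\frac{np}K.$$
Summing and using (7), we obtain
$$I(\xi_s)\le4\delta+(1+2\delta)\frac{snp}K<I(\xi_*).$$
So $M_s\le M$ implies $M_s<M$. Since $M_0=0$ and the increments are at most one, $M_s<M$ for every $s\le T$.

Step 1 consequently applies at all these times, which proves the accuracy claim. It also shows that, for each $k\le T$, the conditional bound (9) fails with probability at most $e^{-cK}$. As $K/d\to\infty$,
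$$\Pr[m^k_j=1]\le C_3p+e^{-cK}\le(C_3+1)p.$$
The norm bound follows from Lemma 3(ii). ∎

### A.5 Proof of Theorem 2(b)

We construct a random model that stores every active batch and aligns the gradients of all stored examples. We fix its randomness at the end. Let $T=\lceil2T^*\rceil$.

**The model.** A *node* $v$ is a sequence of at most $T$ labelled batches whose labels agree on overlaps. Write $R(v)$ for the union of its batches, and $y_i^v$ for its labels. For $i\in R(v)$, put $\chi^v_{i,j}=y_i^v$. Let all other $\chi^v_{i,j}$ be independent fair signs. Choose numbers $c_i^v\in[1,2]$ that are jointly linearly independent over $\mathbb Q$.

At node $v$, we want example $i$ with label $y_i$ to have gradient
$$g_{i,j}=-y_i\,\chi^v_{i,j}\,c_i^v.\tag{12}$$
Call the empty node *reachable*, and place it at $\theta=0$. Suppose $v$ is reachable and placed at $\theta^v$. An extension of $v$ by one labelled batch is reachable if (12) gives that batch a nonzero mask $m$. Place it at $\theta^v-\eta u$, where $u$ is the resulting masked gradient.

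Distinct reachable nodes occupy distinct points. Indeed, $d\theta^v_j/\eta$ is an integer combination of the numbers $c_i^{v'}$, and linear independence determines its coefficients. The coefficient of $c_i^{v'}$ is $m_jy_i^v\chi^{v'}_{i,j}$ if $v'$ is a proper prefix of $v$ and $i$ belongs to the next batch, whose mask is $m$. Otherwise it is zero. Each such mask is nonzero, so the coefficients identify the labelled batches of $v$ one after another.

For each $i$, choose a polynomial $\theta\mapsto f_\theta(x_i)$ that satisfies, at every reachable $\theta^v$,
$$\big(f_\theta(x_i),\ \partial_jf_\theta(x_i)\big)=\begin{cases}\big(y_i^v,\ (1+e)\chi^v_{i,j}c_i^v\big),&i\in R(v),\\ \big(0,\ 2\chi^v_{i,j}c_i^v\big),&i\notin R(v).\end{cases}$$
Such a polynomial is obtained by summing, over reachable $v$, a suitable affine function times $\prod_{v'\ne v}\|\theta-\theta^{v'}\|^2$. The logistic loss has derivative $-1/(1+e)$ at margin $1$ and $-1/2$ at margin $0$, so (12) holds.

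Through step $T$, masked SGD therefore sits at the node listing its active batches. It classifies all of $R_k$ correctly, and its gradient entries have modulus at most $2$. Once $R_k=[N]$, every entry is at most $-1$, and all the claimed properties hold. It remains to bound the time needed to get there.

**The rate of progress.** Put $\kappa=(1-\tau)/4$ and $\nu=(d/K)^{1/4}/d=o(1/d)$. Call a visited node *unbalanced* if both of the following hold:

- $|R(v)|\le(1-\kappa)N$;
- for some set $J$ of one or two coordinates, some pattern of $(y_i\chi^v_{i,j})_{j\in J}$ has a frequency among $i\notin R(v)$ that differs from $2^{-|J|}$ by more than $\nu$.

When a node is first entered, its random signs are independent of the labels and the past. By Hoeffding's inequality, an unbalanced node is visited by step $T$ with probability at most
$$4n^2(T+1)e^{-2\kappa\sqrt{Kd}}.$$
This tends to zero by (8), because $d+\log K=o(\sqrt{Kd})$.

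Let $S$ be the first time at which $R_k=[N]$, or the current node is unbalanced, or $k=T$. Condition on the labels, the model and the past at a time $k<S$ with $|R_k|\le(1-\kappa)N$. Write $H=|B_k\cap R_k|$ and $\mu=d|R_k|/N$.

Given $H=h$, the stored examples contribute $h$ negative signs in every coordinate. Draw the other $d-h$ examples sequentially. On any set $J$ of one or two coordinates, each draw shows each pattern with conditional probability
$$2^{-|J|}+O(\nu+d/N)=2^{-|J|}(1+o(1/d)).$$
Hence, uniformly in $h$, a coordinate passes with probability $(1+o(1))\psi(h)$, and two distinct coordinates both pass with probability $(1+o(1))\psi(h)^2$.

Let $Z$ count the passing coordinates. The second-moment inequality $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$ shows that, given $H=h$, the step is active with probability at least $(1-o(1))\phi(h)$, where
$$\phi(h)=\frac{n\psi(h)}{1+n\psi(h)}.$$
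The conditional expectation $D_k$ of $|R_{k+1}|-|R_k|$ thus satisfies
$$D_k\ge(1-o(1))\,\mathbb E[(d-H)\phi(H)].\tag{13}$$

We turn this into a time bound with a standard drift argument. Suppose $D_k\ge D$ whenever $k<S$ and $\mu$ lies in a given interval of length at most $\delta$. The increments of $|R_k|$ made from that interval total at most $\delta Kd+d$. So the expected number of steps spent there before $S$ is at most
$$(\delta K+1)\,d/D.\tag{14}$$
Fix an integer $\mu_0\ge16$ and a number $\delta>0$ with $1/\delta$ an integer. We distinguish three phases.

*Phase 1: $\mu<\mu_0$.* For bounded $h$, we have $\phi(h)=(1-o(1))n\psi(h)$, since $np\to0$. Truncating $H$ and using Lemma 1(ii) and (iii), (13) gives
$$D_k\ge(1-o(1))\,dnp\cosh(\tau\mu).$$
Apply (14) to the intervals $[l\delta,(l+1)\delta)$. The expected duration of this phase is at most
$$(1+o(1))\frac K{np}\sum_{l\ge0}\delta\operatorname{sech}(\tau l\delta)\le(1+o(1))\frac K{np}\Big(\frac\pi{2\tau}+\delta\Big).$$

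*Phase 2: $\mu_0\le\mu\le(1-\kappa)d$.* Since $\operatorname{Var}H\le\mu$, Chebyshev's inequality gives $\mu/2\le H\le(1-\kappa/2)d$ with probability at least $1/2$, for large $d$. For $\mu\in[l,l+1)$, (13) then yields $D_k\ge\kappa d\,\phi(\lceil l/2\rceil)/5$. By (14) and Lemma 1(iv), the expected duration is at most
$$\frac{10K}\kappa\sum_{l=\mu_0}^{d}\Big(1+\frac2{np}b^{-\min(l/2,h_0)}\Big)\le C_\tau\frac K{np}\Big(dnp+b^{-\mu_0/2}+d\,b^{-h_0}\Big),$$
where $C_\tau$ depends only on $\tau$. The first and last terms in the final parenthesis tend to zero.

*Phase 3: $|R_k|>(1-\kappa)N$.* Fix $i\notin R_k$, and condition on $i\in B_k$. The number of stored examples in the batch has mean at least $(1-\kappa)(d-1)$ and variance at most $d$. Since $t/d\to1-2\kappa$, it is at least $t$ with probability at least $1/2$, and then the step is active. So each remaining example is stored with probability at least $d/(2N)$ per step. The expected duration is at most
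$$\sum_{k\ge0}\min\{1,Ne^{-kd/(2N)}\}=O(Kd\log N)=o(T^*).$$

**Conclusion.** Add the three bounds. Letting $d\to\infty$, and then $\mu_0\to\infty$ and $\delta\to0$, gives $\limsup\mathbb ES/T^*\le1$.

Fix $\epsilon'\in(0,1)$. Part (a) applies uniformly to every realization of the model, and $R_k=[N]$ implies accuracy one. Together with the bound on unbalanced nodes, this gives $\Pr[S<(1-\epsilon')T^*]\to0$. Therefore
$$\mathbb ES/T^*\ge1-\epsilon'-o(1)+\epsilon\Pr[S>(1+\epsilon)T^*].$$
As $\epsilon'$ is arbitrary, $\Pr[S>(1+\epsilon)T^*]\to0$.

We have $(1+\epsilon)T^*<T$, and unbalanced nodes occur with vanishing probability. So $R_k=[N]$ by time $(1+\epsilon)T^*$ with probability tending to one. For each $d$, some fixed choice of the signs $\chi$ does at least as well as their average. That choice gives the required model. ∎

### A.6 Proof of Theorem 3

We may assume $T\le e^{\omega^2d/2}$, since otherwise the claim is empty. For each coordinate $j$, consider four statistics with values in $[0,1]$:
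$$\mathbb 1[g_{i,j}>0],\qquad\mathbb 1[g_{i,j}<0],\qquad\frac12\pm\frac{g_{i,j}-\partial_j\mathcal L}{2\sigma}.$$
Fix one statistic and a step $k<T$. Apply Lemma 2(ii) with $q=1$ and $\lambda=\omega N/4$. Since $\sum_{l\le M}\binom kl\le T^M$ and $N\ge4(M+1)d$, the exceptional probability is at most
$$T^Me^{-\omega^2N/8}\le e^{-\omega^2d/2}.$$

If $M_k\le M$, then $|R_k|\le\omega N/4$. Outside the exceptional event, the dataset average of the statistic at $\theta^k$ then exceeds its population mean by at most $\omega/2$. By Hoeffding's inequality, the batch average exceeds the dataset average by at least $\omega/2$ with probability at most $e^{-\omega^2d/2}$.

Take a union bound. With probability at least $1-8nTe^{-\omega^2d/2}$, at every $k<T$ with $M_k\le M$, all $4n$ batch averages are strictly below their population means plus $\omega$.

Consider such a step. A coordinate with $|\partial_j\mathcal L(\theta^k)|\le\gamma$ has fewer than $t$ votes of either sign, so it is masked. Every unmasked coordinate satisfies
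$$|u_j^k-\partial_j\mathcal L(\theta^k)|\le2\sigma\omega\le\gamma/2\le|\partial_j\mathcal L(\theta^k)|/2.$$
Smoothness and $\eta\le1/L$ now give
$$\begin{aligned}\mathcal L(\theta^{k+1})-\mathcal L(\theta^k)&\le-\eta\langle\nabla\mathcal L(\theta^k),u^k\rangle+\frac\eta2\|u^k\|^2\\&=-\frac\eta2\sum_{j:\,m^k_j=1}\Big[\partial_j\mathcal L(\theta^k)^2-\big(u_j^k-\partial_j\mathcal L(\theta^k)\big)^2\Big]\\&\le-\frac{3\eta}8\|m^k\odot\nabla\mathcal L(\theta^k)\|^2.\end{aligned}$$

Thus every active step up to and including step $k$ lowers $\mathcal L$ by at least $3\eta\gamma^2/8$. The total decrease is at most $\Delta$, so $M_{k+1}\le M$. By induction from $M_0=0$, the conclusions hold at every $k<T$. Summing the descent inequalities gives the stated rate. ∎
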